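# A VANISHING DISCOUNT LIMIT THEOREM FOR ALL FINITE STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

The probability with which the discounted cost can be kept below a given level is studied in finite zero-sum stochastic games, controlled Markov chains included. Without any ergodicity or uniqueness hypothesis, it is proved to converge at the level $\theta/(1-\beta)+y/(1-\beta)^\rho$ as the discount factor $\beta$ tends to one, for all $\theta$, $0<\rho<1$ and $y\ne0$. The limit depends on $|y|$ for only finitely many exponents $\rho$, all of them rational, and every rational exponent in $(0,1)$ occurs in some game.

## 1. INTRODUCTION

Laušmanová [12] asked for the least security $A$ that covers the discounted cost of a finite controlled Markov chain with a prescribed probability $\alpha$. Her answer is $\theta/(1-\beta)$, with $\theta$ the least average cost, plus a normal quantile of order $(1-\beta)^{-1/2}$. It requires that every stationary control give an indecomposable chain and that the average cost optimal control be unique. We drop both hypotheses and also admit an opponent, so that the model is an arbitrary finite stochastic game [16].

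For the *expected* cost, the vanishing discount theory of such games is due to Bewley and Kohlberg [1] and to Mertens and Neyman [15]. It rests on the fact that the value solves a finite algebraic system, and it was extended to definable systems in [2]. The probability of covering the cost solves instead a functional equation in the remaining capital (see [18], [3] for one controller and fixed $\beta$). Even for coin-tossing costs its solution is the distribution function of a Bernoulli convolution, to which the algebraic theory does not apply. Threshold criteria for the average cost were treated in [9] for chains and, qualitatively, in [5] for games. Control of the variance is known to produce non-normal limits [17]. We know of no earlier limit theorem for the fluctuations of the cost in general games.

The main result is Proposition 5. It states that the limit exists on every power scale, and that finitely many rational scales together with the bounded one account for all the probability. Suppose, for instance, that the limit value $\theta$ of the game does not depend on the initial state. Then for all but countably many $\alpha$, either $A=\theta/(1-\beta)+O(1)$ or

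$$A=\frac{\theta}{1-\beta}+\frac{q+o(1)}{(1-\beta)^{\rho}} \tag{1}$$

with $q\neq0$ and a rational $\rho\in(0,1)$. For every chain without an opponent, (1) holds for all but countably many $\alpha$ with $\rho=1/2$, where now $\theta$ depends on $\alpha$ and $q$ may vanish (Proposition 6). In games every rational $\rho\in(0,1)$ is possible, with a Weibull limit law (Proposition 7). The controls are allowed to depend on $\beta$ and $A$, and the limit laws are not given in closed form in general.

The method is to extract from the functional equation local solutions of exponential form, as in risk-sensitive control [11]. Their existence is a finite-dimensional question, so it carries over from one sequence of discount factors to all. Limit points are then compared using sup-convolutions and a variant of Jensen's lemma, both taken from the theory of viscosity solutions [6]. Comparison arguments were applied to expected values of repeated games in [4]. The slowly varying barrier of Proposition 4 is modelled on an idea in [15].

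## 2. PROBLEM FORMULATION

Let $I$ be a finite set of states. In state $i$ the controller selects $z\in Z(i)$ and the opponent selects $d\in D(i)$, both sets being finite. The choices are simultaneous, may be randomized, and may depend on all past states and choices. The next state is $k$ with probability $p(i,k,z,d)$, and the cost $c(i,k,z,d)$ is incurred. If each $D(i)$ has one element, this is the model of [12]. Write $X_n$ for the state at time $n$, $c_n$ for the cost of the transition from it, and

$$C_\infty=\sum_{n=0}^\infty\beta^nc_n,\qquad 0<\beta<1 .$$

The guaranteed probability and the least security are

$$Q_\beta(i,A)=\sup\inf\mathsf P_i[C_\infty\le A],\qquad A_\beta(i,\alpha)=\inf\{A:Q_\beta(i,A)\ge\alpha\}.$$

In $Q_\beta$ the supremum is over the controller's strategies and the infimum over the opponent's. They can be interchanged, because a finite stochastic game with a bounded Borel payoff has a value ([14], [13]).

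Fix $\theta\in[\min c,\max c]$; for other $\theta$ the limits with $\rho<1$ are trivially 0 or 1. Until the end of Section 4, $c$ stands for the centred cost $c-\theta$. Let $\bar c$ be a constant exceeding $|c|$ for all such $\theta$. Put

$$\lambda=\frac{1-\beta}{\beta},\qquad V(i,y)=Q_\beta\Big(i,\frac\theta{1-\beta}+\frac y\beta\Big).$$

For a function $f(k,z,d)$, let $\operatorname{val}_i[f]$ be the value of the matrix game with entries $\sum_kp(i,k,z,d)f(k,z,d)$, the controller maximizing. This operation is monotone, and it commutes with addition of constants and with multiplication by positive numbers. Conditioning on the first transition gives

$$V(i,y)=\operatorname{val}_i[V(k,y+\lambda y-c)]. \tag{2}$$

Moreover, $V(i,\cdot)$ is nondecreasing, equals 0 for $y\le-\bar c/\lambda$, and equals 1 for $y\ge\bar c/\lambda$.

Sections 3 and 4 use nothing else about $V$. The function $1-V(i,-y)$ has the same properties in the *mirror model*, where the players are interchanged and $c$ is replaced by $-c$.

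Given $\rho\in(0,1]$, write $b=\lambda^{-\rho}$. A family $F=(F_k)_{k\in I}$ of nondecreasing functions is a *limit point on the scale* $\rho$ if, along some sequence $\lambda_n\to0$, we have $V(k,bt)\to F_k(t)$ at the continuity points of $F_k$. By Helly's theorem every sequence tending to zero has a subsequence of this kind. Along it,

$$F_k(t-)\le\liminf V(k,bt_n)\le\limsup V(k,bt_n)\le F_k(t+)\quad\text{if }t_n\to t, \tag{3}$$

and each of the two bounds is the limit for a suitable sequence $t_n\to t$.

## 3. EXPONENTIAL TEST FUNCTIONS

Let $S\subset I$, and let $\gamma\ne0$ and $x$ be real. Call $w\in\mathbb R^I$ *$(S,\gamma,x)$-admissible* if

$$\gamma w_i>0,\qquad w_i\le\operatorname{val}_i\big[w_ke^{\gamma(x-c)}\big],\qquad i\in S. \tag{4}$$

Thus, in the states of $S$, the function $w_ke^{\gamma y}$ is an increasing subsolution of (2) with the interest $\lambda y$ frozen at $x$. Positive multiples of an admissible vector are admissible, and coordinates outside $S$ may be increased. We write $\|\cdot\|$ for the maximum norm.

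**Proposition 1.** Let $w$ be $(S,\gamma,x)$-admissible, and let $x<x'\le\lambda y$ for all $y$ in a compact interval $J$. Let $J'$ consist of the points of $J$ at distance at least $\bar c+|x'|$ from its ends. Then $\Delta(k,y)=w_ke^{\gamma y}-V(k,y)$ satisfies

$$\sup_{S\times J'}\Delta<\sup_{I\times J}\Delta .$$

*Proof.* Denote the right-hand side by $M$. For $i\in S$ and $y\in J'$, (2) and (4) give

$$V(i,y)\ge\operatorname{val}_i[V(k,y+x'-c)]\ge\operatorname{val}_i\big[w_ke^{\gamma(y+x'-c)}\big]-M\ge w_ie^{\gamma(y+x'-x)}-M .$$

Hence $\Delta(i,y)\le M-w_i(e^{\gamma(x'-x)}-1)e^{\gamma y}$. The subtracted term has a positive minimum on $J$. □

We need some facts about globally subanalytic sets and functions, here called *definable* (see [8], Sections 2, 4 and 5).

- **(D1)** Semialgebraic sets, and the exponential function restricted to a compact interval, are definable. So is everything obtained from definable sets by first-order formulae.
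- **(D2)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(D3)** Let $f(a,\gamma)$ be definable, with a finite-dimensional parameter $a$. There is a finite set of rationals such that for each $a$, as $\gamma\to0+$, either $f(a,\gamma)$ is eventually zero or $f(a,\gamma)/\gamma^\nu$ has a finite nonzero limit for some $\nu$ in this set.

By (D1), condition (4) is definable in $(\theta,w,\gamma,x)$ on any bounded range of $\gamma$ and $x$.

The hypothesis of the next proposition concerns one sequence $\lambda_n$, while its conclusion concerns all small $\lambda$.

**Proposition 2.** Let $\rho\in(0,1]$ be rational, and let $F$ be a right-continuous limit point on the scale $\rho$. Suppose that

$$F_k(\tau+t)\le L+v_ke^{\gamma t},\qquad |t|\le r,\quad k\in I .$$

For each $k\in S$ suppose that $\gamma v_k>0$, and that equality holds for some $t$ but not for $t=\pm r$. Let $\xi\ge\tau+r$ and $\eta>0$. Then for every sufficiently small $\lambda$ there is an $(S,\gamma/b,\lambda b\xi)$-admissible $w$ with $\|w-v\|<\eta$.

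*Proof.* Along the sequence defining $F$, put

$$w_k=\sup_{|t|\le r}\big(V(k,b(\tau+t))-L\big)e^{-\gamma t}.$$

By (3), $\limsup w_k\le v_k$ for all $k$, and $w_k\to v_k$ for $k\in S$. Since $F_k$ is upper semicontinuous, there is also $r'<r$ such that, for $k\in S$ and large $n$, the supremum may be restricted to $|t|\le r'$.

Let $i\in S$, $|t|\le r'$, $y=b(\tau+t)$ and $x=\lambda b\xi$. Then $\lambda y\le x$ and $(x-c)/b\to0$. For large $n$, therefore,

$$V(i,y)-L\le\operatorname{val}_i[V(k,y+x-c)-L]\le e^{\gamma t}\operatorname{val}_i\big[w_ke^{(\gamma/b)(x-c)}\big].$$

Dividing by $e^{\gamma t}$ and taking the supremum shows that $w$ is admissible. After replacing $w_k$ by $\max(w_k,v_k)$ for $k\notin S$, we have $w\to v$.

The set of $\lambda\in(0,1)$ for which the required vector exists thus accumulates at 0. It is definable, so by (D2) it contains an interval $(0,\lambda_0)$. □

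We now define the exponents. For $\gamma\in(0,1)$, let $H(v,S,\eta;\gamma)$ be the infimum of those $x\in[0,\bar c]$ for which some $(S,-\gamma,x)$-admissible $w$ satisfies $\|w-v\|<\eta$. Put $H=\bar c$ if there is no such $x$.

The function $H$ is bounded and definable. Apply (D3) with the parameter $(\theta,v,\eta)$, for every $S$, to the model and to its mirror. List the resulting exponents, together with zero, as $0=\nu_0<\nu_1<\dots<\nu_m$. Put

$$\rho_j=\frac1{1+\nu_j},\quad j=0,\dots,m,\qquad \nu_{m+1}=\infty,\quad\rho_{m+1}=0, \tag{5}$$

with the convention $\gamma^\infty=0$.

## 4. AUXILIARY COMPARISONS

We first show that a limit point is determined by its values at infinity.

**Proposition 3.** Let $\rho\in(0,1]$ be rational. Let $F$ and $G$ be limit points on the scale $\rho$ with $F_k(\pm\infty)=G_k(\pm\infty)$ for all $k$. Then $F$ and $G$ agree at their continuity points.

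*Proof.* Otherwise we may suppose that $F_k(t)>G_k(t)$ for some $k$ at a common continuity point $t$. Take $F$ right-continuous and $G$ left-continuous.

*Regularization.* For $\delta>0$ put

$$f_k(t)=\sup_\tau\big[F_k(\tau)-2e^{(\tau-t)/\delta}\big],\qquad g_k(t)=\inf_{\tau'}\big[G_k(\tau')+2e^{(t-\tau')/\delta}\big]. \tag{6}$$

Only $\tau<t<\tau'$ matter here, and

$$F_k(-\infty)\le f_k\le F_k,\qquad G_k\le g_k\le G_k(\infty).$$

As $\delta\to0$, $f_k$ and $g_k$ tend to $F_k$ and $G_k$ at continuity points. Fix $\delta$ so small that $f_k-g_k>3\delta$ somewhere.

The function $f_k$ is convex in $e^{-t/\delta}$, and $g_k$ is concave in $e^{t/\delta}$. Hence $f_k$ is locally semiconvex in $t$, and $g_k$ is locally semiconcave.

If $f_k(t)>g_k(t)$, then $f_k(t)>F_k(-\infty)$ and $g_k(t)<G_k(\infty)$, so both extrema in (6) are attained. If in addition both functions are differentiable at $t$, the extremal points are determined by

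$$f_k'(t)=\tfrac2\delta e^{(\tau-t)/\delta}>0,\qquad g_k'(t)=\tfrac2\delta e^{(t-\tau')/\delta}. \tag{7}$$

Call $t$ *regular* if all $f_k$ and $g_k$ have second-order Taylor expansions at $t$, and any two of these functions that agree at $t$ have the same expansion. The expansions exist almost everywhere. A point where two functions agree but have different expansions is an isolated zero of their difference, and there are only countably many such points. Thus almost every $t$ is regular.

*Choice of a point.* For $\mu\in[0,\delta]$ consider

$$\Psi_\mu(k,t)=(1+\mu)f_k(t)+\delta f_k(t)^2-g_k(t).$$

It lies between $f_k-g_k$ and $f_k-g_k+2\delta$, and $\limsup_{|t|\to\infty}(f_k-g_k)\le0$. So it attains its maximum. At any maximum point $(i,t_0)$, the numbers $a=f_i(t_0)$ and $a'=g_i(t_0)$ satisfy $a>a'$. With $\ell=1+\mu+2\delta a$, maximality reads

$$\ell\,(f_k(t)-a)+\delta(f_k(t)-a)^2\le g_k(t)-a',\qquad k\in I,\ t\in\mathbb R. \tag{8}$$

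In particular, the semiconvex function $\ell(f_i-a)$ touches the semiconcave function $g_i-a'$ from below at $t_0$. Both are therefore differentiable there, with $\ell f_i'(t_0)=g_i'(t_0)$, and both differ from their tangent by $O((t-t_0)^2)$. By semiconvexity and semiconcavity, $f_i'(t)-f_i'(t_0)$ and $g_i'(t)-g_i'(t_0)$ are then $O(|t-t_0|)$ wherever the derivatives exist.

Let $T_i$ be the set of all $t_0$ such that $(i,t_0)$ maximizes some $\Psi_\mu$. On $T_i$ the parameter is recovered as

$$\mu=g_i'/f_i'-1-2\delta f_i .$$

By the preceding paragraph and (7), this function on $T_i$ satisfies a Lipschitz condition at each point. It therefore maps null sets to null sets. The images of the sets $T_i$ cover $[0,\delta]$, so some $T_i$ contains a regular point. Fix such $i$ and $t_0$, and the corresponding $\mu$.

*The test function.* Put

$$S=\{k:f_k(t_0)=a,\ g_k(t_0)=a'\},\qquad \hat g_k=a+(g_k-a')/\ell .$$

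By (8), $f_k(t_0)<\hat g_k(t_0)$ for $k\notin S$. For $k\in S$, the expansions of $f_k$ and $\hat g_k$ at $t_0$ are those of $f_i$ and $\hat g_i$. These have the same positive slope $\kappa=f_i'(t_0)$, and (8) gives $\hat g_i''(t_0)\ge f_i''(t_0)+2\delta\kappa^2/\ell$.

Choose $\gamma\ne0$ with $f_i''(t_0)<\gamma\kappa<\hat g_i''(t_0)$, and set $L=a-\kappa/\gamma$. Put $v_k=\kappa/\gamma$ for $k\in S$. For $k\notin S$ choose $v_k$ with $f_k(t_0)<L+v_k<\hat g_k(t_0)$. For small $r$,

$$f_k(t_0+t)\le L+v_ke^{\gamma t}\le\hat g_k(t_0+t),\qquad|t|\le r,\ k\in I,$$

and both inequalities are strict unless $k\in S$ and $t=0$.

By (7), the extremal points $\tau<t_0<\tau'$ in (6) at $t_0$ are common to all $k\in S$. Using $\tau+t$ and $\tau'+t$ as competitors in (6) at $t_0+t$, we obtain constants $L_1,L_2$ such that

$$F_k(\tau+t)\le L_1+v_ke^{\gamma t},\qquad G_k(\tau'+t)\ge L_2+\ell v_ke^{\gamma t},\qquad |t|\le r. \tag{9}$$

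In each of these, equality holds exactly when $k\in S$ and $t=0$. Decrease $r$ so that $\tau+r<t_0<\tau'-r$.

*The contradiction.* Apply Proposition 2 to the first inequality in (9), with $\xi=t_0$. Its conclusion holds for every $\eta$ and all small $\lambda$. Hence, along the sequence defining $G$, there are $(S,\gamma/b,\lambda bt_0)$-admissible vectors $w\to v$. Consider

$$\ell w_ke^{\gamma t}-V(k,b(\tau'+t)),\qquad |t|\le r .$$

By (3) and the second inequality in (9), its supremum over $k\in S$, $|t|\le r/2$ tends to $-L_2$. Its supremum over the remaining pairs $(k,t)$ has a smaller upper limit. This contradicts Proposition 1, applied to a positive multiple of $w$ with $J=[b(\tau'-r),b(\tau'+r)]$ and $x'=\lambda b(\tau'-r)$. □

Next we show that no probability escapes between two consecutive scales in (5).

**Proposition 4.** Let $0\le j\le m$, $b=\lambda^{-\rho_j}$ and $b'=\lambda^{-\rho_{j+1}}$. Suppose that $V(k,bt)\to F_k(t)$ at continuity points as $\lambda\to0$, for all $k$. Then for every $\delta>0$ there is $K$ such that, for all small $\lambda$,

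$$V(k,Kb')\ge F_k(0+)-\delta,\qquad V(k,-Kb')\le F_k(0-)+\delta,\qquad k\in I. \tag{10}$$

If $j\ge1$, then each $F_k$ is continuous at every $\tau\ne0$.

*Proof.* In view of the mirror model, it suffices to prove the first inequality and the continuity at positive points. We treat both together. Take $F$ right-continuous and fix $\tau\ge0$, with $\tau=0$ if $j=0$. Put

$$a_k=F_k(\tau),\qquad I'=\{k:F_k(\tau-)<a_k\}.$$

For $i\in I'$ and $s\in(0,1)$ let

$$S_i=\{k\in I':a_k=a_i\},\qquad v^{i,s}_k=a_k-a_i-s,\qquad H_{i,s}(\gamma)=H(v^{i,s},S_i,s^2;\gamma).$$

*Admissible vectors at a jump.* Fix $i\in I'$ and $s$. For $\omega,\Gamma>0$ put $r=\omega/\Gamma$ and

$$v_k=\max_{|t|\le r}\big(F_k(\tau+t)-a_i-s\big)e^{\Gamma t}.$$

If $\omega$ is small and then $\Gamma$ is large, we have $\|v-v^{i,s}\|<s^2/2$. For $k\in S_i$, the maximized expression equals $-s$ at $t=0$. At $t=r$ it tends to $-se^{\omega}$ as $\Gamma\to\infty$. At $t=-r$ it is at most $(F_k(\tau-)-a_k-s)e^{-\omega}$, which is less than $-s$ for small $\omega$. So the maximum is not attained at $\pm r$.

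Proposition 2 applies with $\gamma=-\Gamma$, $\xi=\tau+r$ and $\eta=s^2/2$. Since $\lambda b=b^{-\nu_j}$, it gives for all small $\lambda$

$$H_{i,s}(\Gamma/b)\le(\tau+\omega/\Gamma)\,\Gamma^{-\nu_j}\,(\Gamma/b)^{\nu_j}.$$

Either $\tau=0$ or $\nu_j>0$, and $\Gamma$ is arbitrarily large. Hence $H_{i,s}(\gamma)=o(\gamma^{\nu_j})$. By the choice of the exponents, $H_{i,s}(\gamma)=O(\gamma^{\nu_{j+1}})$ as $\gamma\to0$.

Consider the infimum of those $R\ge2$ for which $H_{i,s}(\gamma)\le R\gamma^{\nu_{j+1}}$ for all $\gamma\le1/R$. It is a finite definable function of $s$. By (D3) there are $N>0$ and $s_0\in(0,1)$ such that

$$H_{i,s}(\gamma)\le s^{-N}\gamma^{\nu_{j+1}}\qquad\text{for }i\in I',\ s<s_0,\ \gamma\le s^N. \tag{11}$$

*A barrier.* Let $\delta<1/2$ and $\chi(u)=u+\delta u^2$. Choose a new $r\in(0,1/2)$, and $\sigma\in(0,\delta)$, such that for $|t|\le r$ and $0<\varepsilon\le1/2$

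$$\chi(a_i)+\chi'(a_i)(a_k-a_i)e^{-2t}-\chi(a_k)\le-\sigma\quad\text{whenever }a_k\ne a_i, \tag{12}$$

$$1-e^{-2t}+\tfrac2\varepsilon\big((1+t)^{-\varepsilon}-1\big)\le-t^2/4 . \tag{13}$$

This is possible because the left-hand sides are $-\delta(a_k-a_i)^2+O(t)$ and $-(1-\varepsilon)t^2+O(t^3)$, uniformly in $\varepsilon$. Next fix $\varepsilon$ with

$$\varepsilon<s_0,\qquad N\varepsilon\le1,\qquad 12\varepsilon<\min(r^2/16,\sigma).$$

Put $y_1=b\tau_1$, where $\tau_1=0$ if $\tau=0$, and otherwise $\tau_1\in(0,\tau)$. With $\tau_1$ close enough to $\tau$, (3) gives $V(k,y_1)\ge a_k-\delta$ for $k\notin I'$ and small $\lambda$. Finally let $y_0=K_0b'$, with $K_0$ large and independent of $\lambda$, and put

$$B_k(y)=\chi(a_k)-(y_0/y)^\varepsilon .$$

We claim that, for small $\lambda$,

$$M:=\sup_{k\in I,\ y>0}\big[B_k(y)-V(k,y_1+y)\big]\le3\delta . \tag{14}$$

Suppose that $M>3\delta$. The bracket is at most $2\delta$ if $k\notin I'$, if $y\le y_0$, or if $y\ge\bar c/\lambda$. Hence there is a maximizing sequence with a fixed state $i\in I'$ and with $y$ tending to some $y_*\in[y_0,\bar c/\lambda]$. Put

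$$\ell=\chi'(a_i)\in[1,2],\qquad s=\frac{\varepsilon}{2\ell}\Big(\frac{y_0}{y_*}\Big)^\varepsilon<\varepsilon,\qquad\gamma=\frac2{y_*},\qquad x'=\frac{\lambda y_*}2 .$$

We have $s^{-N}\le(4/\varepsilon)^Ny_*/y_0$. For large $K_0$ this gives $\gamma\le s^N$, so (11) applies. If $j=m$, then $H_{i,s}(\gamma)=0$. If $j<m$ and $\nu=\nu_{j+1}$, then

$$H_{i,s}(\gamma)\le(4/\varepsilon)^N2^{\nu}y_*y_0^{-1-\nu}=(4/\varepsilon)^N2^\nu K_0^{-1-\nu}\lambda y_* .$$

In both cases $H_{i,s}(\gamma)<x'<\bar c$ when $K_0$ is large. So for some $x<x'$ there is an $(S_i,-\gamma,x)$-admissible $w$ with $\|w-v^{i,s}\|<s^2$.

For $y=y_*(1+t)$, $|t|\le r$, define

$$P_k(y)=B_i(y_*)+\ell s+\ell w_ke^{-2t}.$$

The difference $P_k(y)-B_k(y)$ is the sum of three terms: the left-hand side of (12), which vanishes if $a_k=a_i$; the left-hand side of (13) multiplied by $\ell s$; and $\ell(w_k-v_k^{i,s})e^{-2t}$, whose modulus is at most $6s^2$. Consequently, for $P_k(y)-V(k,y_1+y)$:

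- its supremum over $k\in S_i$, $|t|\le r/2$ is at least $M-6s^2$;
- for $k\in S_i$ and $|t|\ge r/2$, it is at most $M-sr^2/16+6s^2$;
- for $k\notin S_i$, it is at most $M-\sigma+6s^2$, since then $a_k\ne a_i$ or $k\notin I'$.

The last two bounds are less than $M-6s^2$. Let $J=[y_1+y_*(1-r),\,y_1+y_*(1+r)]$. The interest is at least $x'$ on $J$, and $ry_*/2\ge\bar c+x'$ for large $K_0$. Up to an additive constant, $P_k(y)$ is a positive multiple of $w_ke^{-\gamma(y_1+y)}$. This contradicts Proposition 1 and proves (14).

*Conclusion.* If $\tau=0$, take $y=\delta^{-1/\varepsilon}y_0$ in (14). This gives (10) with $4\delta$ in place of $\delta$. If $\tau>0$, take $y=b(\tau-\tau_1)/2$ and let $\lambda\to0$. Then $y_0/y\to0$, and we obtain $F_k(\tau-)\ge a_k-3\delta$. Since $\delta$ is arbitrary, $F_k$ is continuous at $\tau$. □

## 5. STATEMENT OF RESULTS

From now on $c$ is again the original cost. The exponents $1=\rho_0>\dots>\rho_m>\rho_{m+1}=0$ are those of (5). They are rational and depend only on the model.

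**Proposition 5 (limit theorem).** In every finite stochastic game the following holds for each $\theta\in[\min c,\max c]$ and each $i\in I$.

(i) For every $\rho\in(0,1)$ the limit

$$F^\theta_\rho(i,y)=\lim_{\beta\to1}\ \sup\inf\mathsf P_i\Big[(1-\beta)^\rho\Big(C_\infty-\frac\theta{1-\beta}\Big)\le y\Big]$$

exists and is continuous at all $y\ne0$. For $\rho=1$ there is a distribution function $F_1^\theta(i,\cdot)$ such that the convergence holds at its continuity points.

(ii) For $j<m$,

$$F^\theta_{\rho_{j+1}}(i,\pm\infty)=F^\theta_{\rho_j}(i,0\pm).$$

If $j\le m$ and $\rho_{j+1}<\rho<\rho_j$, then $F^\theta_\rho(i,y)=F^\theta_{\rho_j}(i,0\pm)$ for $\pm y>0$.

(iii) For every $\delta>0$ there is $K$ such that, for $\beta$ near 1,

$$\Big|Q_\beta\Big(i,\frac\theta{1-\beta}\pm K\Big)-F^\theta_{\rho_m}(i,0\pm)\Big|\le\delta .$$

*Proof.* The probability in (i) equals $V(i,\beta^{1-\rho}\lambda^{-\rho}y)$, and by (3) the factor $\beta^{1-\rho}$ does not affect limits at continuity points.

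On the scale $\rho_0=1$ every limit point equals 0 at $-\infty$ and 1 at $+\infty$. By Proposition 3 the limit point is unique, so the limit exists.

Suppose that the limit $F$ exists on the scale $\rho_j$, $j<m$, and let $G$ be a limit point on the scale $\rho_{j+1}$. By (3), $F_k(0-)\le G_k\le F_k(0+)$. Together with (10) this gives $G_k(\pm\infty)=F_k(0\pm)$ for all $k$. Proposition 3 shows that $G$ is unique.

By induction the limit exists on all the scales $\rho_0,\dots,\rho_m$. For $j\ge1$ it is continuous off zero by Proposition 4. The assertions about intermediate $\rho$, and (iii), follow from (3), (10) and the monotonicity of $V$. □

We return to the least security. By [1], $1-\beta$ times the value of the game with payoff $\mathsf EC_\infty$ converges as $\beta\to1$. Its limit is called the limit value.

**Proposition 6.** Let $i\in I$. The following holds for all $\alpha\in(0,1)$ outside a countable set.

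(a) If $F_1^\theta(i,0-)<\alpha<F_1^\theta(i,0+)$ for some $\theta$, then either $A_\beta(i,\alpha)=\theta/(1-\beta)+O(1)$, or $A_\beta(i,\alpha)$ has the form (1) with $q\ne0$ and $\rho\in\{\rho_1,\dots,\rho_m\}$.

(b) If the limit value equals $\theta$ in all states, then the hypothesis of (a) holds with this $\theta$.

(c) If there is no opponent, then $A_\beta(i,\alpha)$ has the form (1) with $\rho=1/2$ and with real $\theta,q$ depending on $i$ and $\alpha$.

*Proof.* (a) The functions $F_1^\theta(i,\cdot)$ are translates of one distribution function, so only countably many $\theta$ are concerned. For each of them, exclude the numbers $F^\theta_{\rho_j}(i,0\pm)$ and the values that $F^\theta_{\rho_j}(i,\cdot)$ takes on intervals of constancy.

The intervals $(F^\theta_{\rho_j}(i,0-),F^\theta_{\rho_j}(i,0+))$ are nested. If all of them contain $\alpha$, then (iii) gives the first alternative. Otherwise let $j\ge1$ be the first index for which this fails. By (ii), $F^\theta_{\rho_j}(i,\cdot)$ crosses the level $\alpha$ at a single finite point $q\ne0$. The normalized quantiles converge to this point.

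(b) We use the martingale decomposition of [12]. Let $\mathscr F_n$ describe the history before the choices at time $n$. For any fixed vector $w$,

$$C_\infty=\sum_{n=0}^\infty\beta^n\,\mathsf E(c_n+w_{X_{n+1}}-w_{X_n}\mid\mathscr F_n)+M_\infty+O(1), \tag{15}$$

where $M_\infty$ is a discounted sum of bounded martingale differences. Thus $\mathsf EM_\infty^2\le\text{const.}/(1-\beta)$, uniformly in the strategies.

Given $\varepsilon>0$, take $\beta_0$ near 1, and let $w$ be $\beta_0$ times the vector of values for the expected cost with discount factor $\beta_0$. By Shapley's equation [16], the one-step game in any state $l$ with cost $c+w_k-w_l$ has a value within $\varepsilon$ of $\theta$. Hence the controller can keep all the conditional expectations in (15) at most $\theta+\varepsilon$, and the opponent can keep them at least $\theta-\varepsilon$. Chebyshev's inequality gives $F_1^\theta(i,0-)=0$ and $F_1^\theta(i,0+)=1$.

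(c) By a *class* we mean a recurrent class of a nonrandomized stationary control, taken with its average cost under that control. Let $R(x)$ be the maximal probability of reaching from $i$ a state of some class with average cost at most $x$. Then $R$ is a distribution function with finitely many values. Exclude these values, and choose $\theta$ with $R(\theta-)<\alpha<R(\theta)$.

With probability arbitrarily close to $R(\theta)$, the controller can reach in bounded time a class with average cost at most $\theta$, and then use its stationary control. Apply (15) from that time on, with $w$ solving the Poisson equation of the class. This gives $F^\theta_{1/2}(i,\infty)\ge R(\theta)$.

Let $E$ be the union of the classes with average cost less than $\theta$. Every invariant distribution on pairs $(l,z)$ is a mixture of stationary distributions of classes (see [7]). So if it does not charge $E$, its average cost is at least $\theta$. By Farkas' lemma there is $w$ with

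$$\sum_kp(l,k,z)\big(c(l,k,z)+w_k\big)-w_l\ge\theta,\qquad l\notin E,\ z\in Z(l).$$

Under any control, $E$ is visited with probability at most $R(\theta-)$. Outside this event, (15) gives $C_\infty\ge\theta/(1-\beta)+M_\infty-\text{const.}$ Hence $F^\theta_{1/2}(i,-\infty)\le R(\theta-)$.

The function $F^\theta_{1/2}(i,\cdot)$, which exists by Proposition 5, therefore crosses the level $\alpha$. The normalized quantiles converge unless it takes the value $\alpha$ on an interval, and this excludes only countably many $\alpha$. □

Finally, rationality is the only general restriction on the exponents. Let $\rho=1-h/N$ with integers $1\le h<N$. Consider the following game on the states $h+1,\dots,N+1$, the last of which is absorbing. In a state $i\le N$ both players choose from $\{0,\dots,i-1\}$.

- If $d=z\ne0$, the state becomes $i+1$.
- If $d\equiv z-1\pmod i$, the state becomes $i-1$, except that for $i=h+1$ it is unchanged and the cost 1 is incurred.
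- Otherwise the state is unchanged.

All other costs are zero. For $h=1$, $N=2$ this is a familiar absorbing game with normalized discounted value of order $\sqrt{1-\beta}$. Ladders of matrix games of a similar kind appear in [10].

**Proposition 7.** In this game, for every $i\le N$,

$$F^0_\rho(i,y)=1-\exp\big(-(1-\rho)\,y^{1/(1-\rho)}\big),\qquad y>0,$$

and $F^0_\rho(i,y)=0$ for $y<0$.

*Proof.* Consider first the $i\times i$ matrix game with entries $\kappa\,\mathbf 1[d\equiv z-1]-\mathbf 1[d=z\ne0]$, the opponent maximizing. Its value is $\kappa^i(1+o(1))$ as $\kappa\to0+$. Indeed, with probabilities proportional to $((1-\varepsilon)\kappa)^d$, the opponent secures $(1-\varepsilon)^{i-1}\kappa^i(1+o(1))$. With weights 1 for $z=0$ and $\kappa^{i-z}$ for $z\ge1$, the controller concedes 0 against $d\geq 1$ and at most $\kappa^i$ against $d=0$.

Put $W=1-V$, $b=\lambda^{-\rho}$ and $t=y/b$. Then $W=TW$, where $T$ is the operator on the right of (2) with the opponent maximizing. Also $W=1$ for $y<0$, $W=0$ for $y\ge1/\lambda$, and $W(N+1,y)=0$ for $y\ge0$.

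Let $t_1\ge0$. Let $\Lambda$ be a $C^2$ function on a neighbourhood of $[t_1,\infty)$, with $\Lambda(t_1)=0$, $\Lambda'>0$, and $\Lambda'$ constant for large $t$. Define

$$u=\Big(\frac{\Lambda'(t)}b\Big)^{1/(N-h)},\qquad\varphi(i,y)=e^{-\Lambda(t)}\Big(1-\sum_{l=h+1}^{i-1}u^{N-l}\Big)\quad(i\le N),$$

and $\varphi(N+1,y)=0$.

Relative to $\varphi(i,y+\lambda y)$, the event $d\equiv z-1$ raises the next value of $\varphi$ by the fraction $u^{N-i+1}(1+o(1))$. For $i=h+1$ this rise is the effect of the unit cost. The event $d=z\ne0$ lowers it by the fraction $u^{N-i}(1+o(1))$. By the matrix estimate, the value of these changes is $u^N(1+o(1))$, and $u^N=\lambda\Lambda'(t)^{1/\rho}$. Therefore

$$\frac{T\varphi(i,y)}{\varphi(i,y)}=1+\lambda\big(\Lambda'(t)^{1/\rho}-t\Lambda'(t)+o(1)\big),\qquad i\le N, \tag{16}$$

uniformly for bounded $t\ge t_1$. For large $t$, where $\Lambda'$ is constant, the left-hand side decreases in $t$.

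Take $t_1>0$ and $\Lambda'(t)<t^{\rho/(1-\rho)}$ for $t\ge t_1$. For small $\lambda$ we then have $T\varphi<\varphi$ for $y\ge bt_1$. Let $M$ be the supremum of $W-\varphi$ over $i\le N$, $y\ge bt_1-1$, and suppose that $M>0$. On $[bt_1,1/\lambda]$ we have $W-\varphi\le M-(\varphi-T\varphi)$, which is bounded away from $M$. Beyond $1/\lambda$ we have $W-\varphi<0$. So $M$ is approached on $[bt_1-1,bt_1]$, where $\varphi\to1$. Hence

$$\limsup_{\lambda\to0} W(i,bt)\le e^{-\Lambda(t)},\qquad t\ge t_1 .$$

Take next $t_1=0$ and $\Lambda'(t)>t^{\rho/(1-\rho)}$ on $[0,t_2]$. By (16), $T\varphi>\varphi$ on $[0,bt_2]$. In the same way, a positive supremum of $\varphi-W$ over $y\ge-1$ is approached in $[-1,0)$ or beyond $bt_2$. Hence

$$\liminf_{\lambda\to0} W(i,bt)\ge e^{-\Lambda(t)}-e^{-\Lambda(t_2)},\qquad t\geq 0 .$$

In both bounds let $\Lambda$ approach $(1-\rho)t^{1/(1-\rho)}$ locally uniformly, with $t_1\to0$ in the first and $t_2\to\infty$ in the second. □

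For $\rho=1/2$, the scale of [12], the limit in Proposition 7 is the Rayleigh law. An initial lottery among several of these games makes any finite set of rational exponents in $(0,1)$ appear in one model.
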